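# A Menger theorem for Gaussian Markov random fields on metric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Markov random fields of order 1 on metric graphs are faithful: finitely many point values make two regions conditionally independent only if the points separate the regions. We ask how many of these variables can be saved by conditioning on arbitrary linear statistics instead. For two connected open regions in a graph of Euler genus $\gamma$, we show that the saving is at most $\gamma+1$, for every nondegenerate field and without any genericity assumption. This bound is attained on every closed surface. For closed arcs in planar graphs, and for open regions in graphs with no $K_7$ minor, a single statistic can replace arbitrarily many points. We also characterize the graphs on which no saving is possible, and treat Whittle–Matérn fields of every integer smoothness.

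## 1. Introduction

Gaussian fields on metric graphs are used to model data on road and river networks [3, 5]. Markov properties make such models tractable on large networks, because two regions interact only through the values of the field on a set that separates them. The size of that set determines the cost of combining computations made in the two regions.

Bolin, Simas and Wallin [2] proved that a nondegenerate Gaussian Markov random field (GMRF) of order 1 induces faithful graphical models. Thus, point values make two regions $A$ and $B$ conditionally independent only if the points separate them. By Menger's theorem, the number of points needed is the maximal number $m(A,B)$ of disjoint arcs from $A$ to $B$. In [2, Section 6], faithfulness is interpreted as saying that the resulting reduction of the graph is optimal.

A computation need not be restricted to point values, however. This leads to the question studied here: *can two regions be made conditionally independent by fewer than $m(A,B)$ linear statistics of the field?* The least number of statistics needed is the rank of the cross-covariance between the regions. Faithfulness only determines when this rank is zero.

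For *generic* parameters of a Gaussian graphical model, the rank equals the size of a smallest separator, by a theorem of Sullivant, Talaska and Draisma [17, Theorem 2.15]. This does not settle the matter for a given field, and fields with few parameters on symmetric networks can fail to be generic. Results for *all* positive parameters come from the theory of electrical networks. Equality holds for networks in a disc with the two sets on disjoint arcs of the boundary circle [7], [8, Theorem 4.2]. For the two boundary circles of an annulus, the determinant expansions of [8, 10] show that at most one dimension is lost, because a cyclic shift of an odd number of paths is an even permutation; see also [13]. Jekel [12] characterized equality for all nonzero weights of arbitrary sign. On other surfaces, or with several components, paths can induce permutations of both signs, and the terms in these expansions can cancel. We know of no earlier bound on the rank lost in this way.

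We prove that if the graph can be drawn on a surface of Euler genus $\gamma$, and $A$ and $B$ are open and connected, then every nondegenerate GMRF $u$ of order 1 satisfies
$$
m(A,B)-\gamma-1\le \operatorname{rk}_u(A,B)\le m(A,B).
$$
The loss does not depend on the size of the graph, the number of arcs, or the field. The theorem also covers conditioned fields and regions with several components. For connected regions in the plane, it amounts to the annulus case above. The proof uses conjugate functions on the faces of an embedded graph, which go back to [6], and a discrete argument principle. Benjamini and Lovász [1] used a related count of signs to bound the zero sets of discrete analytic functions on surfaces.

We show that the constant $\gamma+1$ is attained on every surface. We also show that openness cannot be dropped and that bounded genus cannot be replaced by an excluded minor. In both cases the rank can be $1$ while $m(A,B)$ is arbitrarily large.

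Section 2 collects the background, and Section 3 states the main result, which is proved in Section 4. Section 5 contains the examples and two consequences. Open problems are discussed in Section 6.

## 2. Graphical models, Markov fields and ranks

### 2.1. Gaussian graphical models

For a finite simple graph $G$, let $\mathcal S(G)$ be the set of symmetric positive definite matrices $Q$, indexed by the vertices, with $Q_{vw}<0$ for adjacent $v,w$ and $Q_{vw}=0$ for distinct nonadjacent $v,w$. We use two standard facts about $Q\in\mathcal S(G)$.

First, $(Q^{-1})_{vw}$ is positive if $v$ and $w$ lie in the same component of $G$, and is zero otherwise. Second, if $Q$ is the precision matrix of a Gaussian vector, then conditioning on some coordinates deletes the corresponding rows and columns of $Q$.

### 2.2. GMRFs on metric graphs

Throughout, $\Gamma$ is a compact connected metric graph with its geodesic metric $d$, and all fields are centered. For $F\subset\Gamma$, let $H(F)$ be the closed linear span of $\{u(s):s\in F\}$ in $L_2(\Omega)$. Let $\mathcal F_+(F)$ be the intersection of the $\sigma$-algebras generated by $u$ on the $\varepsilon$-neighborhoods of $F$.

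Following [2, 4], a Gaussian field $u$ with continuous covariance is a *GMRF of order 1* if, for every open set $O$, the $\sigma$-algebras $\mathcal F_+(\overline O)$ and $\mathcal F_+(\Gamma\setminus O)$ are conditionally independent given $u(\partial O)$. We call $u$ *nondegenerate* if its covariance function is strictly positive definite.

A finite set $\mathcal P\subset\Gamma$ containing the vertices subdivides $\Gamma$ into a combinatorial graph $\Gamma_{\mathcal P}$. We call $\mathcal P$ *admissible* if this graph is simple.

**Theorem 1** ([2, Theorem 3 and Corollary 1]). *If $u$ is a nondegenerate GMRF of order 1 and $\mathcal P$ is admissible, then the precision matrix of $u(\mathcal P)$ belongs to $\mathcal S(\Gamma_{\mathcal P})$.*

The examples require the converse, which is the usual interpolation by Brownian bridges [14].

**Lemma 1.** *If $\mathcal P$ is admissible, then every $Q\in\mathcal S(\Gamma_{\mathcal P})$ is the precision matrix of $u(\mathcal P)$ for some nondegenerate GMRF $u$ of order 1.*

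*Proof.* Parameterize each edge $e=vw$ of $\Gamma_{\mathcal P}$ by $[0,1]$. Interpolate an $\mathcal N(0,Q^{-1})$ vector linearly, and add on each edge an independent standard Brownian bridge multiplied by $|Q_{vw}|^{-1/2}$. The covariance is continuous, and the Cameron–Martin space is the Sobolev space $H^1(\Gamma)$ with squared norm
$$
\sum_{e=vw}|Q_{vw}|\int_0^1 (f_e')^2+\sum_{v\in\mathcal P}(Q\mathbf 1)_v\,f(v)^2 .
$$
Functions in this space take arbitrary values on finite sets, so the field is nondegenerate.

For closed $F$, the orthogonal complement of $H(F)$ corresponds to the functions that vanish on $F$. Such a function is the limit of the functions $\operatorname{sgn}(f)(|f|-\varepsilon)_+$, which vanish near $F$. By [15, Lemma 3.3], $\mathcal F_+(F)$ is generated by the intersection of the Gaussian spaces of the neighborhoods of $F$, and hence by $u(F)$. Finally, a function $f$ that vanishes on $\partial O$ is the orthogonal sum of $f1_O$ and $f1_{\Gamma\setminus\overline O}$. Thus $H(\overline O)\ominus H(\partial O)$ is orthogonal to $H(\Gamma\setminus O)$, which is the Markov property. $\square$

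The *Whittle–Matérn field* with parameters $\kappa,\tau>0$ and $\alpha>1/2$ has covariance operator $\tau^{-2}(\kappa^2-\Delta_\Gamma)^{-\alpha}$, where $\Delta_\Gamma$ is the Kirchhoff Laplacian [3]. For $\alpha=1$ it is a nondegenerate GMRF of order 1 [4]. If, in addition, $\Gamma$ is simple and has edges of length one, its precision matrix at the vertices is a positive multiple of the matrix with nonzero entries
$$
Q_{vv}=\deg(v)\cosh\kappa,\qquad Q_{vw}=-1\quad(v\sim w); \tag{1}
$$
see [5, Corollary 3] and [2, Section 5].

### 2.3. Ranks and disjoint arcs

**Definition 1.** Let $A,B\subset\Gamma$ be disjoint and let $S\subset\Gamma$ be finite. We define
$$
\operatorname{rk}_u(A,B\mid S)=\sup_{A_0,B_0}\ \operatorname{rank}\operatorname{Cov}\big(u(A_0),u(B_0)\mid u(S)\big),
$$
where $A_0\subset A$ and $B_0\subset B$ are finite. We let $m(A,B\mid S)$ be the maximal number of pairwise disjoint arcs in $\Gamma\setminus S$ from $A$ to $B$. When $S$ is empty, it is omitted from the notation.

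The rank is the least $n$ for which there are $Z_1,\dots,Z_n\in H(\Gamma)$ such that
$$
u(A)\perp u(B)\mid u(S),Z_1,\dots,Z_n .
$$
Indeed, each additional conditioning variable changes the cross-covariance by a term of rank at most one. Conversely, after $H(S)$ has been projected out, it suffices to condition on the projection of $H(B)$ onto $H(A)$, whose dimension is the rank.

**Lemma 2.** *Let $u$ be a nondegenerate GMRF of order 1, and let $A,B,S$ be as in Definition 1.*

*(i) We have $\operatorname{rk}_u(A,B\mid S)\le m(A,B\mid S)$.*

*(ii) If $A$ and $B$ have disjoint closures and finite boundaries, then $\operatorname{rk}_u(A,B)$ is the rank of $\operatorname{Cov}(u(\partial A),u(\partial B))$.*

*Proof.* (i) Take finite sets $A_0\subset A\setminus S$ and $B_0\subset B\setminus S$, and an admissible $\mathcal P\supset A_0\cup B_0\cup S$. Menger's theorem gives a set $X$ of at most $m(A,B\mid S)$ vertices that meets every path from $A_0$ to $B_0$ in $\Gamma_{\mathcal P}-S$. By Theorem 1, the cross-covariance given $u(S\cup X)$ vanishes. It differs from the cross-covariance given $u(S)$ by a matrix of rank at most $|X|$.

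(ii) Apply the Markov property to the interior of $A$. Each $u(s)$ with $s\in A$ is then a linear combination of $u(\partial A)$ plus a variable that is independent of the field outside this interior. The same holds for $B$, which gives one inequality. The other follows from continuity of the covariance. $\square$

## 3. A Menger theorem for cross-covariances

By a *surface* we mean a closed connected surface, orientable or not. Its *Euler genus* is $\gamma=2-\chi$, where $\chi$ is the Euler characteristic. Planar graphs embed in the sphere, for which $\gamma=0$.

**Theorem 2.** *Suppose that $\Gamma$ embeds in a surface of Euler genus $\gamma$, and let $u$ be a nondegenerate GMRF of order 1 on $\Gamma$. Let $A$ and $B$ be disjoint nonempty open sets with $p$ and $q$ components, respectively, and let $S$ be finite. Then, with $m=m(A,B\mid S)$,*
$$
m-(\gamma+p+2q-2)\le\operatorname{rk}_u(A,B\mid S)\le m .
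$$
*If $m$ is odd, the lower bound can be increased by one.*

The proof is given in Section 4. By symmetry, one may label the sets so that $q\le p$. The most important case is the following.

**Corollary 1.** *If $A$ and $B$ in Theorem 2 are connected, then at least $m-\gamma-1$ linear statistics, in addition to $u(S)$, are needed to make $u(A)$ and $u(B)$ conditionally independent. If $m$ is odd, at least $m-\gamma$ are needed.*

**Remark 1.** A road network drawn in the plane with $c$ overpasses embeds in a surface of Euler genus $c$, since each crossing can be replaced by a crosscap. In general, a single crosscap or handle can carry arbitrarily many edges. The theorem therefore does not follow from the planar case by deleting a bounded number of edges.

## 4. Harmonic functions on surfaces and the proof of Theorem 2

A loss of rank produces harmonic functions that vanish, together with their currents, at the boundary of $A$. We first bound the dimension of the space of such functions.

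**Definition 2.** A *linked network* is a finite simple graph $G$ with conductances $c_e>0$, distinct vertices $a_1,\dots,a_k,b_1,\dots,b_k$ of degree one, and vertex-disjoint paths $\pi_i$ from $a_i$ to $b_i$. We require that $k\ge1$ and that every component of $G$ contains one of these paths. We let $W$ be the space of functions $f$ on the vertices such that
$$
f(a_i)=0\quad\text{for all }i,\qquad
\sum_{w\sim v}c_{vw}\big(f(v)-f(w)\big)=0\quad\text{for all }v\notin\{b_1,\dots,b_k\}.
$$

The second condition is also imposed at $a_i$, so $f$ vanishes at the neighbor of $a_i$.

Given partitions of $\{a_i\}$ into $p$ classes and of $\{b_i\}$ into $q$ classes, let $\widehat G$ be the graph obtained by merging each class into one vertex. We call these vertices *$a$-hubs* and *$b$-hubs*. The graphs $G$ and $\widehat G$ have the same edges. Functions in $W$ are always regarded as functions on $G$, and need not be constant on a class.

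**Proposition 1.** *Suppose that $\widehat G$ embeds in a surface of Euler genus $\gamma$, and let $q_0$ be the number of $b$-hubs of even degree. Then*
$$
\dim W\le\gamma+p+q-2+q_0 .
$$

*Proof.* Replacing an edge of conductance $c$ by $n$ edges in series, each of conductance $nc$, does not change $\dim W$. We may therefore assume that $\widehat G$ is a subcomplex of a triangulation $\mathcal T$ of the surface [16, Chapter 3]. After a barycentric subdivision, no two hubs are adjacent in $\mathcal T$. Orient the edges and triangles arbitrarily. All chains have real coefficients.

*Step 1: conjugate functions.* For $f\in W$, define a 1-chain $J$ on $\mathcal T$ by
$$
J(e)=c_e\big(f(w)-f(v)\big)
$$
if $e$ is an edge of $G$ oriented from $v$ to $w$, and by $J(e)=0$ on all other edges. Then $J$ vanishes on every edge at an $a$-hub. Its boundary $\partial J$ is supported on the $b$-hubs and has total sum zero. Hence $\partial J=0$ imposes at most $q-1$ linear conditions on $f$.

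Let $\mathcal T_0$ be the subcomplex of simplices that contain no $a$-hub. It is a deformation retract of the surface with $p$ points removed. This space is connected, has Euler characteristic $2-\gamma-p$, and has no second homology. Thus $\dim H_1(\mathcal T_0;\mathbb R)=\gamma+p-1$. It follows that
$$
W_0=\{f\in W:\ J=\partial g\text{ for some 2-chain }g\text{ on }\mathcal T_0\}
$$
has codimension at most $\gamma+p+q-2$ in $W$. It remains to show that $\dim W_0\le q_0$.

*Step 2: rounding the conjugate function.* Fix $f\in W_0$ and a corresponding $g$, extended by zero to $\mathcal T$. Call a triangle *null* if $g$ vanishes on it. In particular, all triangles at the $a$-hubs are null. Define
$$
\theta=\partial(\operatorname{sgn}g),
$$
where the sign is taken coefficient by coefficient and $\operatorname{sgn}0=0$.

Each edge $e$ lies in exactly two triangles. Let $x$ and $y$ be the values of $g$ on them, multiplied by their incidence signs. Then $J(e)=x+y$ and $\theta(e)=\operatorname{sgn}x+\operatorname{sgn}y$. This gives the first two of the following properties, and the third holds because $\partial\partial=0$.

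(a) If $\theta(e)\neq0$, then $\theta(e)J(e)>0$. In particular, $\theta$ is supported on the edges of $G$.

(b) We have $|\theta(e)|\le2$. Moreover, $|\theta(e)|=1$ if and only if exactly one of the triangles at $e$ is null. If $|\theta(e)|=2$, neither is null.

(c) We have $\partial\theta=0$.

The triangles around any vertex form a cycle. By (b), if no edge at a vertex has $|\theta(e)|=1$, then either all or none of the triangles at that vertex are null. Since consecutive vertices of a path share a triangle, induction from an $a$-hub gives one more property.

(d) Let $a_i=v_0,v_1,\dots,v_r$ be an initial part of $\pi_i$ with $v_r\ne b_i$. If $\theta$ vanishes on all edges at $v_1,\dots,v_r$, then all triangles at $v_r$ are null.

*Step 3: an argument principle.* Consider the sum
$$
N=\sum_{e=(v,w)}\theta(e)\big(\operatorname{sgn}f(w)-\operatorname{sgn}f(v)\big)
$$
over the edges of $G$, each with its chosen orientation. All terms are nonnegative by (a). Call an index $i$ *active* if $f$ is not identically zero on $\pi_i$, and let $n$ be the number of active indices. Let $e_i$ be the edge at $b_i$. Summation by parts, using (c) and $f(a_i)=0$, gives
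$$
N=\sum_{i=1}^k\pm\,\theta(e_i)\operatorname{sgn}f(b_i)\le 2n. \tag{2}
$$

For the opposite inequality, call an edge *marked* if $\theta(e)\ne0$ and $f$ vanishes at one of its endpoints. By (a), $f$ vanishes at exactly one endpoint of a marked edge. Each marked edge therefore contributes at least $1$ to $N$.

Let $i$ be active, and let $v_0,\dots,v_r$ be the longest initial part of $\pi_i$ on which $f=0$. Then $r\ge1$ and $v_r\neq b_i$. The current $J$ is nonzero on the next edge of $\pi_i$, so some triangle at $v_r$ is not null. By (d), $\theta$ is nonzero on an edge at one of $v_1,\dots,v_r$. By (c), it is nonzero on at least two edges at that vertex.

Thus every active path contains the zero endpoint of at least two marked edges. The paths are disjoint, so there are at least $2n$ marked edges and $N\ge2n$. Equality must then hold in (2), and there are exactly $2n$ marked edges. This has two consequences.

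- If $i$ is active, then $f(b_i)\ne0$ and $|\theta(e_i)|=2$. Neither triangle at $e_i$ is null.
- If $i$ is inactive, then $\theta$ vanishes on every edge of $G$ that meets $\pi_i$, since otherwise there would be an additional marked edge. Hence $\theta(e_i)=0$, and both triangles at $e_i$ are null by (d).

*Step 4: the $b$-hubs.* Every edge at a $b$-hub now has $\theta(e)\in\{0,\pm2\}$, so either all or none of the triangles at that hub are null. Consequently, the indices belonging to a given $b$-hub are either all inactive or all active. In the second case, (c) says that a sum of terms $\pm2$, one for each index, is zero. The hub then has even degree in $\widehat G$.

Choose one vertex $b_i$ from each of the $q_0$ classes of even size. If $f\in W_0$ vanishes at these vertices, then no index is active, so $f$ vanishes at every $b_i$. The maximum principle gives $f=0$. Hence $\dim W_0\le q_0$. $\square$

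*Proof of Theorem 2.* The upper bound is Lemma 2(i). For the lower bound, note that a connected open subset of $\Gamma$ has finite boundary. Every arc from $A$ to $B$ meets $\partial A$, so $m$ is finite. We may assume that $m\ge1$. Fix $m$ disjoint arcs from $A$ to $B$ in $\Gamma\setminus S$.

For small $\varepsilon>0$, set
$$
A'=\{s\in A:d(s,\partial A)\ge\varepsilon\},\qquad B'=\{s\in B:d(s,\partial B)\ge\varepsilon\}.
$$
These sets are compact, have $p$ and $q$ components, and contain the endpoints of the arcs. Each boundary point of $A'$ lies in the interior of an edge and has a segment of $A'$ on one side. The same holds for $B'$. This is where openness is used. Replace each arc by a subarc $\pi_i$ that meets $A'\cup B'$ only at its endpoints $a_i\in\partial A'$ and $b_i\in\partial B'$.

Choose an admissible $\mathcal P\supset S\cup\partial A'\cup\partial B'$ such that no two points of $\partial A'\cup\partial B'$ are adjacent. Partition $\mathcal P\setminus S$ into the set $\mathcal P_A$ of points in $A'$, the set $\mathcal P_B$ of points in $B'$, and the remainder $I$. Let $Q$ be the precision matrix of $u(\mathcal P)$. Let $\Sigma$ be the covariance matrix of $u(\mathcal P_A\cup\mathcal P_B)$ given $u(S)$, and let $\Lambda=\Sigma^{-1}$. In block notation,
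$$
\Sigma_{AB}=-\Sigma_{AA}\Lambda_{AB}\Lambda_{BB}^{-1},
$$
so $\Sigma_{AB}$ and $\Lambda_{AB}$ have the same rank. The matrix $\Lambda$ is obtained from $Q$ by deleting $S$ and taking the Schur complement with respect to $I$. Its submatrix with rows $a=(a_i)$ and columns $b=(b_i)$ is therefore
$$
M=-Q_{aI}Q_{II}^{-1}Q_{Ib}.
$$
It follows that
$$
\operatorname{rk}_u(A,B\mid S)\ge m-\dim\ker M. \tag{3}
$$

Let $G$ be the subgraph of $\Gamma_{\mathcal P}$ induced by $I$ and the points $a_i,b_i$. Discard the components that contain none of the paths $\pi_i$, which does not change $M$. The points $a_i$ and $b_i$ have degree one in $G$. By Theorem 1, the corresponding principal submatrix $Q'$ of $Q$ belongs to $\mathcal S(G)$.

The kernel of $M$ is isomorphic to the space of vectors $\varphi$ on $G$ such that $\varphi_a=0$ and $Q'\varphi$ is supported on $b$. Indeed, the equations on $I$ say that $\varphi_I=-Q_{II}^{-1}Q_{Ib}\varphi_b$, and the equations on $a$ then say that $M\varphi_b=0$.

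Let $h=(Q')^{-1}\mathbf 1_b$, where $\mathbf 1_b$ is the indicator of $b$. Then $h>0$, so $c_{vw}=-Q_{vw}h(v)h(w)$ defines positive conductances on $G$. For $\varphi=hf$ and $v\notin b$, the identity $(Q'h)(v)=0$ gives
$$
h(v)(Q'\varphi)(v)=\sum_{w\sim v}c_{vw}\big(f(v)-f(w)\big).
$$
Thus $G$ is a linked network, and $\ker M\cong W$.

Partition the $a_i$ and the $b_i$ according to the components of $A'$ and $B'$ that contain them. The graph $\widehat G$ is obtained from $\Gamma_{\mathcal P}$ by contracting these components and passing to a subgraph, so it embeds in the same surface. It has at most $p$ $a$-hubs and at most $q$ $b$-hubs. We have $q_0\le q$, and $q_0\le q-1$ if $m$ is odd. Proposition 1 and (3) complete the proof. $\square$

## 5. Examples and consequences

### 5.1. Sharpness on every surface

**Theorem 3.** *For every surface of Euler genus $\gamma$ and all $p,q\ge1$, there is a metric graph embedded in that surface, with edges of length one, and there are disjoint open sets $A,B$ with $p$ and $q$ components, such that every Whittle–Matérn field with $\alpha=1$ satisfies*
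$$
\operatorname{rk}_u(A,B)\le m(A,B)-(\gamma+p+q-1).
$$
*In particular, the lower bound in Theorem 2 is attained for every $\gamma$ and $p$ when $q=1$.*

*Proof.* Let $n=\gamma+p+q-2$. If $n=0$, take the complete graph $K_4$, and let $A$ and $B$ be the interiors of two opposite edges. Then $m(A,B)=2$. By symmetry, the four covariances between $\partial A$ and $\partial B$ are equal, so the rank is $1$.

Let $n\ge1$. Take a cell decomposition of the surface with $p$ vertices and $q$ faces, and hence $n$ edges. One is obtained from a decomposition with one vertex and one face by adding pendant edges and contractible loops. Color the vertices black, put a white vertex in each face, and join it to all corners of that face by *radial edges*. Erase the original edges. The $2n$ radial edges divide the surface into $n$ quadrilaterals whose corners alternate in color. We modify this graph in three steps.

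1. In each quadrilateral, draw a cycle $z_1z_2z_3z_4$. Join $z_1,z_3$ to the black corners and $z_2,z_4$ to the white corners by four edges, called *legs*.
2. At each black vertex $v$, radial edges and legs now alternate. Subdivide them by vertices $y_1,\dots,y_{2l}$ in cyclic order, with even indices on the legs. Delete the edges $vy_i$, and add vertices $x_i$ joined to $v$, $y_i$ and $y_{i+1}$, with indices modulo $2l$.
3. Subdivide once every edge at a black or a white vertex.

The resulting graph is simple, connected, and embedded in the surface. Give all edges length one. Let $A$ and $B$ be the unions of the open unit balls around the black and the white vertices, respectively. Both boundaries have $4n$ points.

There are $4n$ disjoint arcs from $A$ to $B$. Each passes through some $x_i$ and $y_i$. It then follows a radial edge, or follows a leg, one of the edges $z_1z_2$ and $z_3z_4$, and a second leg. Thus $m(A,B)=4n$.

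Let $Q$ be given by (1) and put $\lambda=\cosh\kappa$. We construct vectors $\varphi$ that vanish on $\partial A$ and for which $Q\varphi$ is supported on $\partial B$. Set $\varphi=0$ at the black vertices, on $\partial A$, and at all $x_i$. For $t\in\mathbb R$, set $\varphi(y_i)=(-1)^it$ around every black vertex. Give the third neighbor of $y_i$ the value $3\lambda(-1)^it$. Then $Q\varphi=0$ at the black vertices, on $\partial A$, and at all $x_i$ and $y_i$.

In each quadrilateral we now have $\varphi(z_1)=\varphi(z_3)=3\lambda t$. The equations at $z_1$ and $z_3$ therefore coincide, and both read
$$
\varphi(z_2)+\varphi(z_4)=(9\lambda^2-1)t .
$$
This leaves one free parameter in each quadrilateral. The equations at $z_2$ and $z_4$ determine the remaining values on $\partial B$. Finally, the equation at each white vertex determines the value at that vertex.

We obtain a space of vectors $\varphi$ of dimension $n+1$. Since $Q^{-1}(Q\varphi)=\varphi$ vanishes on $\partial A$, the vectors $Q\varphi$ span a subspace of dimension $n+1$ in the kernel of $\operatorname{Cov}(u(\partial A),u(\partial B))$. Lemma 2(ii) gives the claim. $\square$

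### 5.2. Closed sets and excluded minors

**Theorem 4.** *For every $k\ge2$, there are a metric graph $\Gamma$, a nondegenerate GMRF $u$ of order 1, and disjoint sets $A,B$ with*
$$
m(A,B)=k\quad\text{and}\quad\operatorname{rk}_u(A,B)=1,
$$
*in each of the following situations:*

*(i) $\Gamma$ is planar, and $A$ and $B$ are closed arcs;*

*(ii) $A$ and $B$ are open and connected, and $\Gamma$ becomes planar when two vertices are deleted. In particular, $\Gamma$ has no $K_7$ minor.*

*Proof.* The $k\times k$ matrices
$$
T_{ij}=\frac{i}{i+j},\qquad T'_{ij}=\frac{j}{i+j}
$$
are positive diagonal rescalings of the Cauchy matrix $[1/(i+j)]$. They are therefore totally positive, meaning that all their minors are positive. Their sum is the matrix of ones.

We use the following form of the Loewner–Whitney theorem [11, Theorem 13 and Lemma 6]. With $N=k^2$, there are matrices $E_1(t_1),\dots,E_N(t_N)$, each obtained from the identity by putting $t_l$ in one fixed position on or next to the diagonal, such that
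$$
t\mapsto E(t)=E_1(t_1)\cdots E_N(t_N)
$$
is a bijection from $(0,\infty)^N$ onto the open set of totally positive matrices. Its inverse is given by Laurent monomials in minors, so it is a diffeomorphism. Write $T=E(t^0)$ and $T'=E(t')$.

Define a *sheet* with parameter $t$ as follows. Its vertices are $(l,i)$ for $0\le l\le N$ and $1\le i\le k$, and we call $l$ the column. Join $(l-1,i)$ to $(l,j)$ by an edge of weight $E_l(t_l)_{ij}$ whenever this entry is nonzero. There is at most one slanted edge between consecutive columns, so the sheet is drawn in a rectangle without crossings.

Take sheets with parameters $t$ and $t'$, and identify their columns $0$ and also their columns $N$. For (i), join consecutive vertices within each of these two columns by edges of weight one, and let $A$ and $B$ be the resulting closed arcs. The two rectangles form a cylinder, so the graph is planar. For (ii), instead join each of the two columns to its own new vertex by edges of weight one, and let $A$ and $B$ be the open stars of the new vertices. In both cases, $\partial A$ and $\partial B$ are the columns $0$ and $N$, and the rows of one sheet show that $m(A,B)=k$.

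Let $C(t)$ be the weighted adjacency matrix, and put $Q=\mathrm{Id}-\varepsilon C(t)$. No walk of length less than $N$ joins the two columns. The walks of length $N$ that join them advance one column at each step and stay in one sheet. The Neumann series therefore gives
$$
(Q^{-1})_{\partial A,\partial B}=\varepsilon^NF(t,\varepsilon),\qquad F(t,0)=E(t)+T',
$$
where $F$ is analytic near $(t^0,0)$.

The derivative of $F$ with respect to $t$ is invertible at $(t^0,0)$. By the implicit function theorem, for each small $\varepsilon>0$ there is a $t$ near $t^0$ with $F(t,\varepsilon)=T+T'$. For this choice, $Q$ is positive definite and has negative entries on all edges, and $(Q^{-1})_{\partial A,\partial B}$ has rank one. Give the edges arbitrary lengths, and apply Lemma 1 and Lemma 2(ii). $\square$

### 5.3. Graphs on which no saving is possible

The next result is an analogue of Duffin's characterization of series-parallel networks by the absence of a Wheatstone bridge [9].

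**Corollary 2.** *The following statements are equivalent.*

*(i) $\Gamma$ contains no subdivision of $K_4$.*

*(ii) We have $\operatorname{rk}_u(A,B\mid S)=m(A,B\mid S)$ for every nondegenerate GMRF $u$ of order 1, all disjoint connected open sets $A,B$, and every finite set $S$.*

*Proof.* Assume (i), and consider the linked network in the proof of Theorem 2. The graph $\widehat G$ is a minor of $\Gamma_{\mathcal P}$. Since a $K_4$ minor yields a subdivision of $K_4$, the graph $\widehat G$ contains no such subdivision.

Deleting any edge of $K_5$ or $K_{3,3}$ leaves a graph that contains a subdivision of $K_4$. By Kuratowski's theorem, $\widehat G$ is therefore planar, and remains planar when a new path is added between its two hubs. If $m$ is even, add to $G$ a separate path from a new vertex $a_{m+1}$ to a new vertex $b_{m+1}$. Functions in $W$ vanish on this path, so $\dim W$ is unchanged. Proposition 1 now applies with $\gamma=0$, $p=q=1$ and $q_0=0$. Hence $W=\{0\}$, and (3) gives (ii).

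Conversely, suppose that $\Gamma$ contains a subdivision of $K_4$. Choose short open segments $A=(a_1,a_2)$ and $B=(b_1,b_2)$, away from the vertices of $\Gamma$, on two of its opposite subdivided edges. Then $m(A,B)=2$. There are disjoint arcs joining $a_1$ to $b_1$ and $a_2$ to $b_2$. There are also disjoint arcs joining $a_1$ to $b_2$ and $a_2$ to $b_1$.

Take an admissible $\mathcal P$ containing these four points. Let $C_1$ and $C_2$ be the adjacency matrices, indexed by $\mathcal P$, of the two pairs of paths. For small $\varepsilon>0$, the determinant of $(Q^{-1})_{\partial A,\partial B}$ is positive at $Q=\mathrm{Id}-\varepsilon C_1$ and negative at $Q=\mathrm{Id}-\varepsilon C_2$. Both matrices are positive definite and lie in the closure of the convex set $\mathcal S(\Gamma_{\mathcal P})$. The determinant therefore vanishes at some point of this set. By Lemmas 1 and 2(ii), statement (ii) fails. $\square$

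### 5.4. Smoother Whittle–Matérn fields

Theorem 1 concerns fields of order 1. Nevertheless, the rank bounds extend to Whittle–Matérn fields of higher order.

**Corollary 3.** *Let $\Gamma$, $A$ and $B$ be as in Theorem 2, and put $m=m(A,B)$. Let $u_\alpha$ be the Whittle–Matérn field with $\alpha\in\mathbb N$ and fixed $\kappa,\tau$. Then*
$$
\alpha\,(m-\gamma-p-2q+2)\le\alpha\operatorname{rk}_{u_1}(A,B)\le\operatorname{rk}_{u_\alpha}(A,B)\le\alpha m .
$$
*In particular, for connected $A$ and $B$ the rank is exactly $\alpha m$ if $\Gamma$ is planar and $m$ is odd, or if $\Gamma$ contains no subdivision of $K_4$.*

*Proof.* The first inequality is Theorem 2. We may take $\tau=1$. Let $L=\kappa^2-\Delta_\Gamma$, and let $r_j$ be the continuous kernel of $L^{-j}$.

For the last inequality, take finite sets $A_0\subset A$ and $B_0\subset B$. As in Lemma 2, there is a set $X$ of at most $m$ points that meets every arc between them. Let $U$ be the union of the components of $\Gamma\setminus X$ that meet $A_0$. Then $\partial U\subset X$, $A_0\subset U\cup X$ and $U\cap B_0=\emptyset$.

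For $z\in\mathbb R^{B_0}$, put $f_j=\sum_{t\in B_0}z_tr_j(\cdot,t)$. For every $\psi\in H^1(\Gamma)$,
$$
\int_\Gamma(f_j'\psi'+\kappa^2f_j\psi)=
\begin{cases}\sum_{t\in B_0} z_t\psi(t),&j=1,\\[2pt] \int_\Gamma f_{j-1}\psi,&j\ge2.\end{cases}
$$
Suppose that $f_1,\dots,f_\alpha$ vanish on $X$, which imposes at most $\alpha m$ linear conditions on $z$. Taking $\psi=f_j1_U$ shows, by induction on $j$, that $f_j=0$ on $U$. Hence $f_\alpha=0$ on $A_0$, and the rank is at most $\alpha m$.

For the middle inequality, let $D$ be the space of smooth functions with compact support in $B$ and away from the vertices. Define
$$
V_j=\{(L^{-j}\psi)|_A:\psi\in D\}.
$$
The span of the functions $r_j(\cdot,t)|_A$, $t\in B$, is finite-dimensional by the upper bound. By continuity of $r_j$, it equals $V_j$. Thus $\dim V_j=\operatorname{rk}_{u_j}(A,B)$.

Since $LD\subset D$, we have $V_1\subset V_j$. For $j\ge2$, the differential expression $\kappa^2-d^2/ds^2$, applied along the edges, maps $V_j$ onto $V_{j-1}$. It annihilates $V_1$, because functions in $D$ vanish on $A$. Therefore $\dim V_j\ge\dim V_{j-1}+\dim V_1$, and induction gives the middle inequality. The last assertion follows from Corollaries 1 and 2. $\square$

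## 6. Discussion

Theorems 2 and 3 determine the largest possible loss of rank on each surface when at least one of the regions is connected. If $p\ge q\ge2$, they show only that it lies between $\gamma+p+q-1$ and $\gamma+p+2q-2$. We have not determined its exact value in that case.

The results concern exact conditional independence. Some nonzero canonical correlations may be very small, so an approximate reduction can use fewer variables. Quantitative lower bounds would need assumptions on the edge lengths and on the field.

Finally, Corollary 3 is stated without conditioning. Its proof uses that the precision operator is a power of $L$, a structure which is generally lost after conditioning on values and derivatives of the field. A conditional version would be closely related to the extension of faithfulness to higher orders proposed in [2].
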